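# Exact minimax online predictions of non-stationary time series under adaptive drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk dynamic linear models (DLMs) have been proposed as an exact minimax benchmark for non-stationary prediction. The invariance argument behind this proposal covers a single process and its shifts and rescalings. We determine the finite sample minimax Kullback–Leibler risk over infinite-dimensional classes, in which the coefficients undergo an unmodelled drift that may react to the past and is restricted only in mean square. For Gaussian processes of unknown scale, a DLM with Lebesgue and Jeffreys priors is exact minimax once its state variances are chosen by a rule that we identify. We then drop Gaussianity, allow stochastic volatility, and obtain the exact one-step and cumulative minimax risks over classes defined by moment conditions. The optimal rules are the discount factor filters used in practice, with discount factors determined by the size of the misspecification.

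## 1 Introduction

Forecasters in economics, epidemiology and climate science work with relationships that change while they are being estimated. The DLM handles this by letting its coefficients follow a random walk (West and Harrison, 1997). Few users believe that assumption: coefficients trend, jump, and respond to recent outcomes. A useful optimality theory has to cover such movements.

Takanashi and McAlinn (2019) take up this problem. Their main theorem states that, for Gaussian processes, the random walk DLM with Lebesgue and Jeffreys initial priors is exact minimax in Kullback–Leibler (KL) risk, and they state an extension to semi-martingales. The statement needs a restriction on the class of processes, because over all Gaussian processes every rule has infinite maximum risk (Proposition 1). Their argument shifts and rescales the past together with the future. It gives a finite minimax value when the data follow the law of the DLM itself, so that only the initial state and the scale are unknown. This leaves open what is minimax when the dynamics are wrong.

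Three lines of work bear on the question. Liang and Barron (2004) prove exact minimaxity in correctly specified location, scale and regression families, and George, Liang and Xu (2006) and Boisbunon and Maruyama (2014) improve on the invariant rule in normal models. The misspecified results of Feder and Polyanskiy (2021) and Vituri and Feder (2026) compete with a fixed parameter. Distributionally robust Kalman filters (Shafieezadeh-Abadeh et al., 2018; Kargin et al., 2024; Acciaio, Hou and Kolleck, 2026) give exact saddle points, but for squared error over a bounded neighbourhood of a specified law, so the location and scale are not free. Finally, the theory of Gaussian feedback capacity maximizes the information carried by a power-limited input that reacts to past outputs, when the noise law is known (Cover and Pombra, 1989; Kim, 2006; Yang, Kavčić and Tatikonda, 2007; Sabag, Kostina and Hassibi, 2023; Fay and Sabag, 2026).

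We borrow from this work. Our least favourable drift is a scheme of the type of Schalkwijk and Kailath (1966), and our covariance program is a relative of the feedback capacity programs. The lower bounds follow Liang and Barron, and pairing a maximum entropy law with a robust Bayes rule is the principle of Grünwald and Dawid (2004).

We make three contributions. First, we give the exact minimax risk and rule for Gaussian processes with unknown drift, initial state and scale (Section 3). Second, for known scale, we do the same for arbitrary square-integrable drift and non-Gaussian noise (Section 4.1). This is the result closest to feedback capacity. Third, we solve the non-Gaussian problem when the scale is unknown and may be stochastic (Section 4.2). To our knowledge, the first and third are the first exact predictive minimax theorems that allow both misspecified dynamics and an unknown scale. Section 5 shows that the natural tuning of the random walk can be worse than the minimax rule by an unbounded factor.

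## 2 Preliminaries

### 2.1 Data generating process

The covariates $x_t\in\mathbb R^p$, $t=1-k,\dots,T$, are fixed. The first $k$ dates form an initial block, on which $\theta_t=\theta_0$ and the covariates span $\mathbb R^p$. Assume $n=k-p\ge1$ and put $N=n+T$. The data satisfy
$$
y_t=x_t^\top\theta_t+\varepsilon_t,\qquad \theta_t=\theta_{t-1}+\omega_t+d_t\quad(t\ge1).\tag{1}
$$
Here $\omega_t$ is the modelled random walk increment, possibly zero, and $d_t$ is the unmodelled drift. List the disturbances in the order
$$
X=(\varepsilon_{1-k},\dots,\varepsilon_0,\ \omega_1,d_1,\varepsilon_1,\ \dots,\ \omega_T,d_T,\varepsilon_T).
$$
Fix matrices $W_t\succeq0$. We call a square-integrable $X$ *standard* if each $\varepsilon_t$ and each $\omega_t$ is orthogonal in $L^2$ to everything listed before it, $\mathbb E\varepsilon_t^2=1$, $\mathbb E\omega_t\omega_t^\top=W_t$, and the drift obeys a given budget. The budget is of one of two kinds.

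- **(E)** $(\mathbb E\|d_1\|^2,\dots,\mathbb E\|d_T\|^2)\in\mathcal K$. The set $\mathcal K\subset[0,\infty)^T$ is nonempty, compact, convex, and closed under decreasing coordinates. Examples are a bound at each date and a bound on the total.
- **(D)** $\mathbb E d_td_t^\top\preceq(\delta_t^{-1/2}-1)^2(C_{t-1}+W_t)$ for given $\delta_t\in(0,1]$. The $C_t$ are the deterministic matrices produced by (2) below with $R_t=(C_{t-1}+W_t)/\delta_t$.

Budget (D) permits more drift in directions that the design measures poorly. For $p=1$ it is just $\mathbb Ed_t^2\le\rho_t^2$ for arbitrary $\rho_t\geq0$, with $\delta_t^{-1/2}=1+\rho_t/\sqrt{C_{t-1}+W_t}$.

Let $\mathcal P$ be the class of processes (1) with $\theta_0\in\mathbb R^p$, $\sigma>0$ and $X/\sigma$ standard. The drift may be deterministic, serially dependent, or a nonlinear function of past data.

### 2.2 Equivariant model

Let $m_0$ be the least squares estimate from the initial block, and let $C_0=(\sum_{t\le0}x_tx_t^\top)^{-1}$. Let $r\in\mathbb R^n$ be the residual vector in orthonormal coordinates, and put $s_0=\|r\|^2/n$. Given matrices $R_t\succeq0$, the DLM recursions are
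$$
Q_t=1+x_t^\top R_tx_t,\qquad K_t=R_tx_t/Q_t,\qquad C_t=\Phi_t(R_t):=R_t-Q_tK_tK_t^\top,\tag{2}
$$
$$
z_t=(y_t-x_t^\top m_{t-1})/\sqrt{Q_t},\qquad m_t=m_{t-1}+K_t\sqrt{Q_t}\,z_t .
$$
The vector $\zeta=(r,z_1,\dots,z_T)\in\mathbb R^N$ is a linear function of $X$ and does not involve $\theta_0$.

Predictions are scored on dates $t_0,\dots,T$, where $1\le t_0\le T$. For known $\sigma$, the *normal DLM* predicts with $\mathcal N(x_t^\top m_{t-1},\sigma^2Q_t)$. For unknown scale, the *Student DLM* $q^\nu$ predicts with a Student density with $\nu_t>0$ degrees of freedom, location $x_t^\top m_{t-1}$ and squared scale $Q_ts_{t-1}$, where
$$
s_t=s_0\quad(t<t_0),\qquad s_t=\frac{\nu_ts_{t-1}+z_t^2}{\nu_t+1}\quad(t\ge t_0).\tag{3}
$$
For $t_0=1$ and $\nu_t=n+t-1$, these are the constant-variance recursions under the Lebesgue prior on $\theta_0$ and the Jeffreys prior on $\sigma^2$. We denote this rule by $q^{\mathrm J}$. The choice $\nu_{t+1}=\beta(\nu_t+1)$ is variance discounting (West and Harrison, 1997).

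## 3 Finite sample predictive properties

### 3.1 A set up for the statistical decision problem

A rule $q$ is any sequence of densities $q_t(\cdot)=q_t(\cdot\mid y_{1-k},\dots,y_{t-1})$. Its risk is
$$
R_{\mathsf{KL}}(P,q)=\mathbb E_P\sum_{t=t_0}^T\Big\{-\log q_t(y_t)-\tfrac12\log(2\pi e\,v_t)\Big\},\tag{4}
$$
where $v_t=\sigma^2$ until Section 4.2. An undefined expectation counts as $+\infty$. The case $t_0=T$ is the one-step risk, and $t_0=1$ is the cumulative risk.

If $\varepsilon_t$ is conditionally $\mathcal N(0,v_t)$, then (4) is the expected KL divergence from the true transition densities. For general noise in $\mathcal P$, it is the excess log loss over the oracle $\mathcal N(x_t^\top\theta_t,\sigma^2)$.

**Proposition 1.** *If $x_T\ne0$ and the drift is unrestricted, every rule has infinite maximum risk over Gaussian processes.*

*Proof.* Take independent Gaussian noise, $d_t=0$ for $t<T$, and $d_T=ux_T/\|x_T\|^2$. The law of the past does not depend on $u$. As $u\to\infty$, the event $\{y_T\ge u/2\}$ has true probability $a_u\to1$, while $q_T$ gives it average probability $b_u\to0$. By data processing, the last term of (4) is at least $a_u\log(1/b_u)-\log2$. The other terms are nonnegative. ∎

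We now choose the $R_t$. For $C,R\succeq0$, the squared Bures distance is
$$
B(C,R)=\operatorname{tr}C+\operatorname{tr}R-2\operatorname{tr}(C^{1/2}RC^{1/2})^{1/2}.
$$
It equals the minimum of $\mathbb E\|\xi'-\xi\|^2$ over random vectors with $\mathbb E\xi\xi^\top=C$ and $\mathbb E\xi'\xi'^\top=R$. If $C\succ0$, the minimum is attained by $\xi'=A(C,R)\xi$, where $A(C,R)=C^{-1/2}(C^{1/2}RC^{1/2})^{1/2}C^{-1/2}$ (Olkin and Pukelsheim, 1982; Bhatia, Jain and Lim, 2019).

Under (D), take $R_t=(C_{t-1}+W_t)/\delta_t$. Under (E), take a positive definite solution of
$$
\text{maximize }\ \tfrac12\sum_{t=t_0}^T\log Q_t\quad\text{subject to (2) and}\quad\big(B(C_{t-1}+W_t,R_t)\big)_{t=1}^T\in\mathcal K.\tag{5}
$$
All minimax rules below use these matrices, and we write
$$
V=\tfrac12\sum_{t=t_0}^T\log Q_t .
$$

**Lemma 2.**

*(a) Problem (5) has a positive definite solution and is equivalent to a convex program.*

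*(b) Under either budget, every standard $X$ satisfies $\mathbb Es_0=1$ and $\sum_{t=t_0}^T(\mathbb Ez_t^2-1)\le0$.*

*(c) Let $X^\circ$ have independent $\varepsilon_t\sim\mathcal N(0,1)$ and $\omega_t\sim\mathcal N(0,W_t)$, and drift*
$$
d_t=(A_t-I)(\theta_{t-1}+\omega_t-m_{t-1}),\qquad A_t=A(C_{t-1}+W_t,R_t).
$$
*Then $X^\circ$ is standard and $\zeta\sim\mathcal N(0,I_N)$.*

*Proof.* See Appendix A. ∎

The drift in (c) feeds the current error of the filter back into the state. Although it reacts to the data, it leaves no pattern in the forecast errors.

### 3.2 Equivariance

A fixed law of $(X,v)$ with $v_0=1$ generates a family $P_{\theta_0,\sigma}$, obtained by using $(\sigma X,\sigma^2v)$ in (1) and (4).

**Lemma 3.** *Suppose that $\log(1+\|X\|)$ and $\log s_0$ are integrable and that $q^\nu$ has finite risk. Suppose also that for each $t\ge t_0$ the law of $z_t/\sqrt{s_{t-1}}$, given $(r,z_1,\dots,z_{t-1})/\sqrt{s_0}$, is Student with $\nu_t$ degrees of freedom. Then $q^\nu$ has constant risk on $\{P_{\theta_0,\sigma}\}$ and is minimax there. For known $\sigma$ and $X=X^\circ$, the same holds for the normal DLM as $\theta_0$ varies.*

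*Proof.* See Appendix B. ∎

### 3.3 Exact minimaxity

With $\psi$ the digamma function, define
$$
\lambda(\nu)=\log\tfrac\nu2-\psi(\tfrac\nu2),\qquad G(\nu)=\tfrac\nu2\log\tfrac\nu2-\tfrac\nu2-\log\Gamma(\tfrac\nu2),\qquad g(\nu)=G(\nu)-\tfrac\nu2\lambda(\nu).
$$
We use the standard facts that $G'=\lambda/2$, that $\mathbb E\log(\chi^2_\nu/\nu)=-\lambda(\nu)$, and that $\lambda$ is decreasing and strictly convex with $1/\nu<\lambda(\nu)<1/\nu+1/(3\nu^2)$.

For $N\ge3$, let $\mathcal G\subset\mathcal P$ consist of the processes such that $X$ is jointly Gaussian, the $\varepsilon_t$ and $\omega_t$ are centred, and the budget still holds after the means $\mathbb Ed_t$ are multiplied by $\sqrt{N/(N-2)}$. This class contains every centred Gaussian drift within the budget, whatever its correlation with the past. It also contains every Gaussian drift that uses at most a fraction $1-2/N$ of the budget.

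**Theorem 3.1.** *Let $t_0=1$ and $N\ge3$. For every design and either budget, the DLM $q^{\mathrm J}$ with Lebesgue and Jeffreys priors is exact minimax over $\mathcal G$:*
$$
\inf_q\sup_{P\in\mathcal G}R_{\mathsf{KL}}(P,q)=\sup_{P\in\mathcal G}R_{\mathsf{KL}}(P,q^{\mathrm J})=V+g(N)-g(n).
$$

The proof is in Appendix C. The risk of $q^{\mathrm J}$ is generally not constant on $\mathcal G$, so the equalizer rule does not apply. We verify two other conditions:

1. The risk of $q^{\mathrm J}$ is largest on the family generated by $X^\circ$.
2. On that family, no rule has smaller maximum risk.

### 3.4 Discussion

The minimax risk splits into two parts. The term $V$ is the cost of learning and tracking the state. The term $g(N)-g(n)$ is the cost of the unknown scale and does not depend on the drift. A zero budget gives back the correctly specified constant-variance DLM.

Under (D), the rule is a random walk DLM with evolution variances $R_t-C_{t-1}\succeq W_t$. It uses no future covariates and is minimax at all horizons simultaneously. With $W_t=0$ it is the usual discount factor DLM. Under (E), the rule uses matrix discounting, $R_t=A_t(C_{t-1}+W_t)A_t$, in the spirit of Ameen and Harrison (1985). It may depend on the whole design, and we do not claim that $R_t-C_{t-1}\succeq0$.

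The small surcharge on the mean cannot simply be omitted. Take $T=p=1$, $x_1=1$, the budget $\mathbb Ed_1^2\le\rho^2$ and the drift $d_1=\rho$, with $\sigma=1$. As $\rho\to\infty$ we have $z_1\to1$. Since $\mathbb E\log(\chi_n^2+1)>\mathbb E\log\chi^2_{n+1}$, formula (10) below shows that the risk of $q^{\mathrm J}$ eventually exceeds the value in the theorem.

## 4 Extension using semi-martingale and second-order processes

### 4.1 Known scale

Call a process in $\mathcal P$ a *semi-martingale process* if each $\varepsilon_t$ and $\omega_t$ has conditional mean zero given everything listed before it.

**Theorem 4.1.** *Let $\sigma$ be known. For every $t_0$ and either budget, the normal DLM is exact minimax over the processes in $\mathcal P$ with scale $\sigma$, and the minimax risk is $V$. The same holds over the subclasses of semi-martingale processes and of Gaussian processes.*

*Proof.* The risk of the normal DLM is $V+\frac12\sum_{t\ge t_0}(\mathbb Ez_t^2/\sigma^2-1)$. By Lemma 2 this is at most $V$, with equality for $\sigma X^\circ$, which belongs to both subclasses. Apply Lemma 3. ∎

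### 4.2 Unknown and stochastic scale

Let $v_0>0$ be an unknown constant and let $v_1,\dots,v_T$ be positive random variables. For $c_0>0$ and $c_1,\dots,c_T\ge0$, let $\mathcal S(c)$ be the class of processes (1), with arbitrary $\theta_0$ and $v_0$, that satisfy:

- **(S1)** $1/v_t$ is a martingale in some filtration whose member at time $t$ contains the residuals $y_j-x_j^\top m_0$, $j\le t$.
- **(S2)** $\mathbb E\log(v_0/s_0)\le c_0$, and $\mathbb E\log(v_t/v_{t-1})\le c_t$ for $t\ge1$.
- **(S3)** $X/\sqrt{v_0}$ is standard under the probability measure $(v_0/v_T)\,dP$.

The constant $c_0$ limits how degenerate the initial residuals can be. A Gaussian initial block has $\mathbb E\log(v_0/s_0)=\lambda(n)$. The other $c_t$ are budgets for changes in volatility. If they vanish, Jensen's inequality forces $v_t=v_0$, and $\mathcal S(c)$ is $\mathcal P$ with the single extra condition on $s_0$.

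Conditions (S1) and (S3) hold for semi-martingale models with martingale precision. To see this, suppose that $v_t,\omega_t,d_t,\varepsilon_t$ are revealed in that order, and that $1/v_t-1/v_{t-1}$, $\omega_t$ and $\varepsilon_t$ have conditional mean zero. Suppose that the second moment conditions of Section 2.1 hold after the date-$t$ disturbances are divided by $\sqrt{v_t}$. Then both conditions follow from $\mathbb E[Y/v_T]=\mathbb E[Y/v_t]$ for $Y$ known at time $t$. The beta–gamma volatility used by Takanashi and McAlinn is one example.

Put $\bar c_{t_0}=c_0+\dots+c_{t_0}$ and $\bar c_t=c_t$ for $t>t_0$, and define
$$
F(c)=\min\Big\{\sum_{t=t_0}^T\big[G(\nu_t+1)-G(\nu_t)+\tfrac12\bar c_t\nu_t\big]\ :\ \nu_t>0,\ \ \nu_{t+1}\le\nu_t+1\Big\}.\tag{6}
$$
The constraints say that each variance discount factor is at most one.

**Theorem 4.2.** *The minimum in (6) is attained. For any minimizer $\nu$, every design, every $t_0$ and either budget,*
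$$
\inf_q\sup_{P\in\mathcal S(c)}R_{\mathsf{KL}}(P,q)=\sup_{P\in\mathcal S(c)}R_{\mathsf{KL}}(P,q^\nu)=V+F(c).
$$

Two cases are explicit. Write $\Delta(\nu)=\lambda(\nu)-\lambda(\nu+1)$.

**Corollary 4.**

*(a) If $c_t=0$ for $t\ge1$, then $\nu_t=\nu_{t_0}+t-t_0$, where $\lambda(\nu_{t_0})-\lambda(\nu_{t_0}+T-t_0+1)=c_0$.*

*(b) If $c_t=\Delta(\nu_*)$ for $t\ge1$, then $\nu_{t+1}=\min(\nu_t+1,\nu_*)$.*

Both results are proved in Appendix D. The budget in (b) is exactly that of the steady-state beta–gamma model, $v_t=\beta v_{t-1}/\gamma_t$ with $\gamma_t\sim\mathrm{Beta}(\nu_*/2,1/2)$ and $\beta=\nu_*/(\nu_*+1)$. Under (D) with $W_t=0$ and $\delta_t=\delta$, the minimax rule is therefore, after a burn-in, the standard filter with discount factors $(\delta,\beta)$.

The least favourable noise in Theorem 4.2 is orthogonal but need not be a martingale difference sequence. On the semi-martingale subclass, that theorem thus gives only an upper bound. For constant scale, the minimax risk on this subclass can still be located closely.

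**Proposition 5.** *Let $t_0=1$, and let $\mathcal M$ be the class of semi-martingale processes in $\mathcal P$ with $\mathbb E\log(\sigma^2/s_0)\le\lambda(n)$. Put $V^*=V+g(N)-g(n)$. Then*
$$
V^*\le\inf_q\sup_{\mathcal M}R_{\mathsf{KL}}(P,q)\le\sup_{\mathcal M}R_{\mathsf{KL}}(P,q^{\mathrm J})\le V^*+\frac12+\frac1{6N}.
$$
*If all $W_t=0$, the lower bound improves to $V^*+T/\{2(T+k)\}$.*

The proof is in Appendix E. When $W_t=0$, giving up Gaussianity therefore costs $\frac12+O(k/T)$ nats in total, and $q^{\mathrm J}$ is within $O(k/T)$ of minimax in cumulative risk.

## 5 Application to the local level model

Let $x_t=1$, $W_t=0$, $\sigma=1$ and $\mathbb Ed_t^2\le\rho^2$ with $\rho>0$. By Theorem 4.1, the minimax one-step risk at date $t$ is $\frac12\log(1+R_t)$, where
$$
\sqrt{R_1}=k^{-1/2}+\rho,\qquad\sqrt{R_{t+1}}=\sqrt{R_t/(1+R_t)}+\rho .
$$
The recursion for $\sqrt{R_t}$ is a contraction on $[\rho,\infty)$. The risk therefore converges to $-\frac12\log\delta$, where $\delta\in(0,1)$ solves $\rho^2\delta=(1-\delta)(1-\sqrt\delta)^2$. This limit agrees with Kim's (2006) feedback capacity for moving average noise with a unit root. As $\rho\to0$ it is asymptotic to $(\rho^2/2)^{1/3}$, and the minimax evolution variance $(1-\delta)^2/\delta$ is asymptotic to $(2\rho)^{4/3}$.

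Compare the random walk DLM whose evolution variance $\rho^2$ matches the size of the increments. Its limiting gain $K$ satisfies $\rho^2=K^2Q$. Under the trend $d_t=\rho$, its limiting bias is $\rho/K=\sqrt Q$. Its limiting risk is then at least $\frac12(\log Q+1/Q)\ge\frac12$ for every $\rho>0$, whereas the minimax risk tends to zero with $\rho$. Both rules are equivariant, so equivariance alone gives no protection against misspecified dynamics.

## 6 Summary and Additional Comments

Suitably discounted DLMs are exact minimax, in finite samples, over nonparametric classes of non-stationary processes. The drift budget determines the state discount, the volatility budget determines the variance discount, and the two costs add.

The results assume known budgets and a static initial block. The covariates are fixed, which excludes lags of $y$. The exact minimax value for martingale noise of unknown scale remains open, as does the one-step value over $\mathcal G$.

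# Supplementary material

## A Proof of Lemma 2

Put $a_t=\theta_t-m_{t-1}$ and $e_t=\theta_t-m_t$. Then $e_0=-C_0\sum_{t\le0}x_t\varepsilon_t$ and
$$
a_t=e_{t-1}+\omega_t+d_t,\qquad e_t=(I-K_tx_t^\top)a_t-K_t\varepsilon_t,\qquad z_t=\frac{x_t^\top a_t+\varepsilon_t}{\sqrt{Q_t}}.\tag{7}
$$
For any $R\succeq0$ and any vector $K$, completing the square gives
$$
(I-Kx_t^\top)R(I-Kx_t^\top)^\top+KK^\top=\Phi_t(R)+(1+x_t^\top Rx_t)(K-K_R)(K-K_R)^\top,\tag{8}
$$
where $K_R=Rx_t/(1+x_t^\top Rx_t)$. Thus $\Phi_t$ is a minimum of increasing affine maps, so it is increasing and concave. Also $\Phi_t(0)=0$, and $\Phi_t(R)=(R^{-1}+x_tx_t^\top)^{-1}\succ0$ when $R\succ0$.

By its coupling description, $B$ is jointly convex and homogeneous of degree one. Adding the same independent noise to both vectors shows that $B(C+H,R+H)\le B(C,R)$ for $H\succeq0$.

**Part (a).** Call a sequence $(\hat R_t,\hat C_t)$ of positive semidefinite matrices *relaxed feasible* if
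$$
\hat C_0\preceq C_0,\qquad\hat C_t\preceq\Phi_t(\hat R_t),\qquad\big(B(\hat C_{t-1}+W_t,\hat R_t)\big)_t\in\mathcal K .
$$
These constraints are convex, and the objective of (5) is concave. From a relaxed feasible sequence, define recursively $R_t=\hat R_t+C_{t-1}-\hat C_{t-1}$ and $C_t=\Phi_t(R_t)$. By induction, $R_t\succeq\hat R_t$ and $C_t\succeq\hat C_t$, and no Bures distance increases. This *lifted* sequence is feasible for (5) and its objective is no smaller. The two problems are therefore equivalent.

The feasible set of (5) is closed and contains $R_t=C_{t-1}+W_t$. It is bounded, because $C_t\preceq R_t$ and $\sqrt{\operatorname{tr}R}\le\sqrt{\operatorname{tr}C}+\sqrt{B(C,R)}$. So a maximizer exists.

Suppose that $t$ is the first index at which its $R_t$ is singular. Then $C=C_{t-1}+W_t\succeq bI$ for some $b>0$. Replacing $R_t$ by $R_t+\eta I$ raises every eigenvalue of $C^{1/2}R_tC^{1/2}$, and it raises the smallest from $0$ to at least $b\eta$. Hence, for small $\eta>0$,
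$$
B(C,R_t+\eta I)\le B(C,R_t)+p\eta-2\sqrt{b\eta}<B(C,R_t).
$$
The modified sequence, with all $C_j$ unchanged, is relaxed feasible. Its lift is a maximizer with $R_1,\dots,R_t\succ0$. Repeating this at most $T$ times proves (a).

**Part (b).** The initial errors are orthonormal, so $\mathbb Es_0=1$. Let $R'_t=\mathbb Ea_ta_t^\top$ and $C'_t=\mathbb Ee_te_t^\top$. Write $\Lambda_t(R)$ for the left side of (8) at $K=K_t$. By (7) and orthogonality,
$$
C'_0=C_0,\qquad C'_t=\Lambda_t(R'_t),\qquad\mathbb Ez_t^2-1=x_t^\top(R'_t-R_t)x_t/Q_t,
$$
and $e_{t-1}+\omega_t$ has second moment matrix $C'_{t-1}+W_t$.

Under (D), suppose $C'_{t-1}\preceq C_{t-1}$. Minkowski's inequality, applied to $u^\top a_t$ for each $u$, gives $R'_t\preceq(C_{t-1}+W_t)/\delta_t=R_t$. Then $C'_t\preceq\Lambda_t(R_t)=C_t$. By induction, $\mathbb Ez_t^2\le1$ for all $t$.

Under (E), we have $B(C'_{t-1}+W_t,R'_t)\le\mathbb E\|d_t\|^2$. For small $\eta>0$, put
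$$
R_t^\eta=(1-\eta)R_t+\eta R'_t,\qquad C^\eta_t=(1-\eta)C_t+\eta C'_t .
$$
By convexity, $(B(C^\eta_{t-1}+W_t,R^\eta_t))_t\in\mathcal K$. Since $\Lambda_t$ is affine, $C_t^\eta=\Lambda_t(R_t^\eta)$, and (8) gives $C^\eta_t=\Phi_t(R_t^\eta)+O(\eta^2)$. As $C_t^\eta\succeq(1-\eta)C_t\succ0$, there is $h=1-O(\eta^2)\le1$ such that $hC_t^\eta\preceq\Phi_t(R^\eta_t)$ for all $t\geq1$. Define
$$
\hat C_t=h^{t+1}C_t^\eta,\qquad\hat R_t=h^tR_t^\eta+(1-h^t)W_t .
$$
Then $\hat C_0\preceq C_0$, $\hat C_t\preceq h^t\Phi_t(R_t^\eta)\preceq\Phi_t(\hat R_t)$, and
$$
B(\hat C_{t-1}+W_t,\hat R_t)\le h^tB(C^\eta_{t-1}+W_t,R_t^\eta).
$$
This sequence is relaxed feasible, so its objective is at most $V$. That objective equals $V+\frac\eta2\sum_{t\ge t_0}(\mathbb Ez_t^2-1)+O(\eta^2)$. Letting $\eta\downarrow0$ proves (b).

**Part (c).** Here $a_t=A_t(e_{t-1}+\omega_t)$. Initially, $r\sim\mathcal N(0,I_n)$ and $e_0\sim\mathcal N(0,C_0)$ are independent. Suppose that $e_{t-1}\sim\mathcal N(0,C_{t-1})$ is independent of $(r,z_1,\dots,z_{t-1})$. Then $a_t\sim\mathcal N(0,R_t)$. By (7), $(z_t,e_t)$ is centred Gaussian with covariance $\operatorname{diag}(1,C_t)$ and is independent of the same variables. Induction gives the law of $\zeta$.

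Under (E), $\mathbb E\|d_t\|^2=B(C_{t-1}+W_t,R_t)$. Under (D), $A_t=\delta_t^{-1/2}I$. In both cases the budget holds. ∎

## B Proof of Lemma 3

Since $\zeta$ is linear in $X$ and free of $\theta_0$, the risk of $q^\nu$ is constant on the family. Let $q$ be any rule and put $L=\prod_{t\ge t_0}q_t(y_t)/q_t^\nu(y_t)$. The data are determined by $(m_0,\log s_0,Z)$, where $Z=\zeta/\sqrt{s_0}$ depends on $X$ but not on $(\theta_0,\sigma)$. Write $L=L(m_0,\log s_0,Z)$. Integrating out the coordinates of $Z$ for dates $T,\dots,t_0$ in turn, the hypothesis gives
$$
\mathbb E\,L(m,l,Z)=1\quad\text{for every fixed }(m,l).
$$

Draw $(\theta_0,l)$, with $l=\log\sigma^2$, independently of $X$ from a product density $\pi$. Under $\pi$, the coordinates of $\theta_0$ are Cauchy with scale $b_1$, and $l$ is Laplace with scale $b_2$. Let $\bar e_0$ and $\bar s_0$ be the values of $e_0$ and $s_0$ at $\sigma=1$. Given $X$, the map
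$$
(\theta_0,l)\mapsto(m_0,\log s_0)=(\theta_0-e^{l/2}\bar e_0,\ l+\log\bar s_0)
$$
is a bijection that preserves Lebesgue measure. With $M=\pi(m_0,\log s_0)/\pi(\theta_0,l)$, a change of variables gives $\mathbb E[LM]=1$.

The inequality $1+(u+w)^2\le(1+u^2)(1+|w|)^2$ yields
$$
|\log M|\le2p\log\big(1+e^{l/2}\|\bar e_0\|/b_1\big)+|\log\bar s_0|/b_2 .
$$
The right side is integrable, and its mean tends to zero when $b_1\to\infty$ and then $b_2\to\infty$. So $(\log L)^+$ is integrable, and Jensen's inequality gives $\mathbb E\log L\le\mathbb E|\log M|$. By Fubini's theorem,
$$
\sup_{\theta_0,\sigma}\big\{R_{\mathsf{KL}}(P_{\theta_0,\sigma},q)-R_{\mathsf{KL}}(P_{\theta_0,\sigma},q^\nu)\big\}\ge-\mathbb E\log L\ge-\mathbb E|\log M|\to0 .
$$
For known $\sigma$, repeat the argument with $Z=\zeta/\sigma$ and without $l$. ∎

## C Proof of Theorem 3.1

Substituting (3) into the Student density gives
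$$
\begin{aligned}
-\log q^\nu_t(y_t)-\tfrac12\log(2\pi e\,v_t)={}&\tfrac12\log Q_t+G(\nu_t+1)-G(\nu_t)\\
&+\frac{\nu_t+1}2\log\frac{s_t}{v_t}-\frac{\nu_t}2\log\frac{s_{t-1}}{v_t}.
\end{aligned}\tag{9}
$$
By scaling, take $\sigma=1$. For $q^{\mathrm J}$ we have $s_T=\|\zeta\|^2/N$, and the sum telescopes:
$$
R_{\mathsf{KL}}(P,q^{\mathrm J})=V+G(N)-G(n)+\tfrac N2\mathbb E\log s_T-\tfrac n2\mathbb E\log s_0.\tag{10}
$$

Let $P\in\mathcal G$. Then $\mathbb E\log s_0=-\lambda(n)$, and $\zeta\sim\mathcal N(\mu,\Sigma)$ for some $\mu$ and $\Sigma$. Multiplying the drift means by $\sqrt{N/(N-2)}$ multiplies $\mu$ by that factor, leaves $\Sigma$ unchanged, and keeps $X$ standard. Lemma 2(b) therefore gives
$$
\frac{\operatorname{tr}\Sigma}N+\frac{\|\mu\|^2}{N-2}\le1 .
$$
Represent $\zeta$ as $\mu+\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I_N)$. We have $\mathbb E\|\xi\|^{-2}=1/(N-2)$, $\mathbb E[\xi/\|\xi\|^2]=0$ and $\mathbb E[\xi\xi^\top/\|\xi\|^2]=I/N$. By Jensen's inequality,
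$$
\mathbb E\log\frac{\|\zeta\|^2}{\|\xi\|^2}\le\log\Big(\frac{\operatorname{tr}\Sigma}N+\frac{\|\mu\|^2}{N-2}\Big)\le0 .
$$
Hence $\mathbb E\log s_T\le-\lambda(N)$, and (10) is at most $V+g(N)-g(n)$.

The family generated by $X^\circ$ lies in $\mathcal G$ and attains this bound, because $\zeta\sim\mathcal N(0,I_N)$. The length of a standard normal vector is independent of its direction, so the hypothesis of Lemma 3 holds with $\nu_t=n+t-1$. That lemma gives the matching lower bound. ∎

## D Proof of Theorem 4.2 and Corollary 4

### D.1 The degrees of freedom

Each summand of (6) is positive and tends to infinity as $\nu_t\to0$. Since $\bar c_{t_0}>0$, the first also tends to infinity as $\nu_{t_0}\to\infty$, and the constraints then bound the other $\nu_t$. So a minimizer exists. The derivative of the summand at date $t$ is $\frac12\{\bar c_t-\Delta(\nu_t)\}$.

Fix a minimizer, set $\nu_{T+1}=0$, and define
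$$
\alpha_t=\nu_t+1-\nu_{t+1}\ge0,\qquad\kappa_t=c_0+\dots+c_t,\qquad\ell_t=\sum_{j=t_0}^t\Delta(\nu_j).
$$
Raising $\nu_{t_0},\dots,\nu_t$ by a common small amount is always feasible. Lowering them is feasible when $\alpha_t>0$. Therefore, for $t\ge t_0$,
$$
\kappa_t\ge\ell_t,\qquad\text{with equality if }\alpha_t>0,\text{ and in particular at }t=T.\tag{11}
$$

In Corollary 4(a), $\kappa_t=c_0=\ell_T>\ell_t$ for $t<T$. So $\alpha_t=0$ for $t<T$, and $\ell_T=c_0$ is the stated equation.

In Corollary 4(b), $\Delta$ is strictly decreasing, so every summand is strictly increasing on $[\nu_*,\infty)$. Truncating at $\nu_*$ preserves feasibility, so a minimizer has all $\nu_t\le\nu_*$. The summands with $t>t_0$ are strictly decreasing on $(0,\nu_*]$, so those $\nu_t$ are as large as the constraints allow.

### D.2 Upper bound

Let $P\in\mathcal S(c)$. By (S1), $\mathbb E[v_{t-1}/v_t]=1$. Since $s_t$ is a function of the residuals up to date $t$, also $\mathbb E[s_t/v_t]=\mathbb E[s_t/v_T]$, which is finite by (S3). Moreover, $s_t$ is at least a positive multiple of $s_0$. Together with (S2), these facts make all $\log v_t$ and $\log s_t$ integrable.

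Put $L_t=\mathbb E\log(s_t/v_t)$. By (S2), $\mathbb E\log(v_t/s_{t-1})$ is at most $\bar c_{t_0}$ for $t=t_0$, and at most $c_t-L_{t-1}$ for $t>t_0$. Summing (9) gives
$$
R_{\mathsf{KL}}(P,q^\nu)\le V+F(c)+\tfrac12\sum_{t=t_0}^T\alpha_tL_t,\tag{12}
$$
with equality if all the bounds in (S2) are equalities.

Now $L_t\le\mathbb E[s_t/v_T]-1$. Summation by parts in (3) gives
$$
\sum_{t=t_0}^T\alpha_t\Big(\frac{s_t}{v_T}-1\Big)=\nu_{t_0}\Big(\frac{s_0}{v_T}-1\Big)+\sum_{t=t_0}^T\Big(\frac{z_t^2}{v_T}-1\Big).
$$
By (S3) and Lemma 2(b), the right side has nonpositive mean. Hence $R_{\mathsf{KL}}(P,q^\nu)\le V+F(c)$.

### D.3 A least favourable process

*Forecast errors.* For $t<t_0$ put $\hat s_t=1$, and let $Z_1,\dots,Z_{t_0-1}$ be independent standard normal. For $t\ge t_0$, let $Z_t$ be $\sqrt{\hat s_{t-1}}$ times an independent Student variable with $\nu_t$ degrees of freedom, and put $\hat s_t=(\nu_t\hat s_{t-1}+Z_t^2)/(\nu_t+1)$.

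For $t\geq t_0$, the ratio $\nu_t\hat s_{t-1}/\{(\nu_t+1)\hat s_t\}$ is $\mathrm{Beta}(\nu_t/2,1/2)$ and independent of the past. It follows that $1/\hat s_t$ is a martingale with mean one, that $\mathbb E[Z_t^2/\hat s_t]=1$, and that $\mathbb E\log\hat s_t=\ell_t$.

Let $U$ be independent and uniform on the unit sphere of $\mathbb R^n$, and put $Z=(\sqrt nU,Z_1,\dots,Z_T)$. Then
$$
\mathbb E[ZZ^\top/\hat s_T]=I_N.\tag{13}
$$
The diagonal entries follow from the martingale property. The others vanish, because changing the sign of one coordinate preserves both the law of $Z$ and the value of $\hat s_T$.

*Volatility.* Interpolate $\ell$ linearly on $[t_0-1,T]$, with $\ell_{t_0-1}=0$. It is strictly increasing, and $0<\kappa_t\le\ell_T$. For $0\le t\le T$, set
$$
\tau_t=\lfloor\ell^{-1}(\kappa_t)+u\rfloor,
$$
where $u$ is a single independent variable, uniform on $(0,1)$. Then $\tau_t$ is nondecreasing and $\mathbb E\log\hat s_{\tau_t}=\kappa_t$. By (11), $t\le\tau_t\le T$, and $\tau_t=t$ whenever $\alpha_t>0$. Define
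$$
v_t=\hat s_{\tau_t}/\hat s_{\tau_0},\qquad\zeta=Z/\sqrt{\hat s_{\tau_0}} .
$$
For this $\zeta$, recursion (3) gives $s_t=\hat s_t/\hat s_{\tau_0}$.

*Disturbances.* Let $H$ be the linear map from disturbances to $(r,z_1,\dots,z_T)$, and put $\zeta^\circ=HX^\circ$. By Lemma 2(c), we can write $X^\circ=J\zeta^\circ+X^\perp$. Here $J=\mathbb E[X^\circ\zeta^{\circ\top}]$ satisfies $HJ=I$, and $X^\perp$ is centred Gaussian, independent of $\zeta^\circ$, with $HX^\perp=0$. Take $X^\perp$ independent of $(Z,u)$ and set
$$
X=J\zeta+X^\perp .
$$
Then $HX=\zeta$, so the process with disturbances $X$ has the prescribed residuals and forecast errors.

*Membership in $\mathcal S(c)$.* Consider the filtration generated at time $t$ by $u$, $U$ and $Z_1,\dots,Z_{\tau_t}$. Conditioning on $u$ shows that $1/v_t$ is a martingale in it. The residuals up to date $t$ are linear in $(r,z_1,\dots,z_t)$ and are measurable at time $t$, because $\tau_t\ge\max(t,\tau_0)$. This gives (S1).

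Condition (S2) holds with equality throughout, because $\mathbb E\log\hat s_{\tau_t}=\kappa_t$.

Finally, $v_0=1$, $\mathbb E[1/v_T]=1$ and $\zeta\zeta^\top/v_T=ZZ^\top/\hat s_T$. By (13),
$$
\mathbb E[XX^\top/v_T]=JJ^\top+\mathbb E[X^\perp X^{\perp\top}]=\mathbb E[X^\circ X^{\circ\top}].
$$
Being standard depends only on second moments, so (S3) holds.

*Risk.* We have $s_t=v_t$ whenever $\alpha_t>0$. So (12) is an equality whose last sum vanishes, and the risk of $q^\nu$ is $V+F(c)$. The conditional laws required by Lemma 3 hold by construction, since $\zeta/\sqrt{s_0}=Z$. Its logarithmic moments are finite, because each $\log\hat s_t$ is integrable and $Z_t^2\le(\nu_t+1)\hat s_t$ for $t\ge t_0$. The family generated by $(X,v)$ lies in $\mathcal S(c)$, so Lemma 3 completes the proof. ∎

## E Proof of Proposition 5

Take $\sigma=1$. Lemma 2(b) and Jensen's inequality give $\mathbb E\log s_T\le0$. By (10), the risk of $q^{\mathrm J}$ on $\mathcal M$ is at most
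$$
V+G(N)-g(n)=V^*+\tfrac N2\lambda(N)\le V^*+\tfrac12+\tfrac1{6N}.
$$
The family generated by $X^\circ$ lies in $\mathcal M$, and Lemma 3 gives the lower bound $V^*$.

If all $W_t=0$, then $X^\circ$ is a linear function of its observation noise $\varepsilon^\circ\sim\mathcal N(0,I_{k+T})$. Put $X=\varrho X^\circ$ with $\varrho=\sqrt{k+T}/\|\varepsilon^\circ\|$. The new noise is uniform on a sphere and has identity second moment matrix, so $X$ is standard. By sign symmetry, the noise is a martingale difference sequence, and each $d_t$ is a linear function of earlier noise. Also
$$
\mathbb E\log s_0=-\lambda(n)+\lambda(k+T)\ge-\lambda(n),
$$
so the process lies in $\mathcal M$.

The vector $\zeta/\sqrt{s_0}$ is the same as for $X^\circ$, so Lemma 3 applies. By (10), the resulting lower bound is
$$
V^*+\tfrac T2\,\mathbb E\log\varrho^2=V^*+\tfrac T2\lambda(k+T)\ge V^*+\frac T{2(T+k)}.\qquad∎
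$$
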